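# With Feedback, Decoder Ties Can Change the Error Exponent of the Memoryless Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Poor–Verdú bound $b_n$ is the error probability of a maximum-likelihood decoder whose ties are always resolved correctly. Chang, Chen, Alajaji and Han proved that, for block codes with distinct codewords on the binary symmetric channel (BSC), the minimum error probability $a_n$ exceeds $b_n$ by at most a factor linear in the blocklength. We show that this cannot be extended to fixed-length codes with noiseless feedback, even at the level of exponents, and we give two exact measures of the failure. Let $p<1/2$ be the crossover probability, $C$ the capacity and $B$ the Bhattacharyya distance.

Among feedback codes of rate $0<R<C$ with $a_n\to0$, the supremum of the exponents of $b_n$ is $(1-R/C)B$. This is strictly above the sphere-packing exponent, which limits $a_n$. Among feedback codes whose codewords are distinct along every output sequence, with no constraint on $a_n$, the threshold rate for $b_n\to0$ is $h\big(\frac{1-2p}{2-2p}\big)>C$, where $h$ is the binary entropy. Under both requirements together, $b_n$ can still beat the sphere-packing exponent at every rate $0<R<C$. For codes that attain the feedback reliability function, the exponents of $a_n$ and $b_n$ agree.

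**Index Terms.** Binary symmetric channel, feedback, decoder ties, error exponent, generalized Poor–Verdú bound, sphere-packing bound.

## I. Introduction

The Poor–Verdú lower bound on the error probability of multihypothesis testing [2] was generalized in [3] by tilting the posterior distribution. As the tilting parameter grows, the generalized bound becomes the probability that the true hypothesis is strictly less likely than some other one [4]. For a code of blocklength $n$, denote this probability by $b_n$ and the minimum probability of decoding error by $a_n$. The two differ only because of decoder ties. For the BSC with crossover probability $0<p<1/2$, Chang, Chen, Alajaji and Han [1] proved that every code with distinct, equiprobable codewords satisfies

$$b_n\le a_n\le\Big(1+\frac{1-p}{p}\,n\Big)b_n. \tag{1}$$

Hence $a_n$ and $b_n$ have the same exponent. A linear bound for arbitrary priors was obtained in [5], and the effect of ties on random-coding bounds is studied in [6], [7].

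In this paper, we keep the channel, the uniform prior and the maximum-likelihood (ML) decoder of [1], and let the encoder see the past channel outputs. The likelihood of a message is still determined by a Hamming distance, which is the property of the BSC on which [1] relies. The sphere-packing exponent $E_{\rm sp}(R)$ still bounds the exponent of $a_n$ [8]. One might therefore expect a version of (1) to survive. We show that it does not.

Some nondegeneracy assumption is needed, since an encoder that ignores its message has $b_n=0$. We treat the two natural assumptions.

- If the code must be reliable, that is $a_n\to0$, the best exponent of $b_n$ at rate $0<R<C$ is exactly $(1-R/C)B$, where $B=-\ln\big(2\sqrt{p(1-p)}\big)$. This is the chord of the sphere-packing curve (Theorem 1).
- If the codewords must be distinct, as in [1], along every output sequence, the threshold rate for $b_n\to0$ is exactly $h\big(\frac{1-2p}{2-2p}\big)$. This exceeds the capacity (Theorem 2).

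Theorem 3 shows that $b_n$ can beat the sphere-packing exponent under both assumptions at once. It also shows that the conclusion of [1] does hold for feedback codes whose error exponent is exactly optimal.

To our knowledge, $b_n$ has not been studied with feedback. The closest results concern decoders that may postpone or refuse a decision. Burnashev [9] found the exponent $(1-R/C)\,C_1$ of variable-length feedback codes, where $C_1=(1-2p)\ln\frac{1-p}{p}$ for the BSC. Yamamoto and Itoh [10] attained it with a communication phase followed by a confirmation phase. Nakiboğlu and Zheng [11] studied fixed-length feedback codes with erasures. A tie differs from an erasure in that the decoder cannot declare it: the encoder must make the likelihoods exactly equal. The constant in Theorem 1 is accordingly different, with $B<C_1/2$.

Our proofs borrow several ideas. The lower bound on $b_n$ splits the block in two, as in the straight-line bound [12] and in [11]. Our main code ends with a variant of the confirmation phase of [10]. It also objects to wrong tentative decisions with a reserved word, a device that goes back to Kudryashov [13]. The converse in Theorem 2 uses a sequential maximal coupling in the manner of Marton [14].

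Section II states the results. Sections III, IV and V prove the three theorems, and Section VI concludes.

Logarithms are natural, $[M]\triangleq\{1,\dots,M\}$ and $q\triangleq1-p$. We write $h(\cdot)$ for the binary entropy, $D(\cdot\|\cdot)$ for the binary divergence, $w(\cdot)$ for Hamming weight and $d(\cdot,\cdot)$ for Hamming distance.

## II. Analysis of Lower Bound $b_n$ for Codes with Feedback

Fix $0<p<1/2$ and set

$$C\triangleq\ln2-h(p),\qquad B\triangleq-\ln(2\sqrt{pq}),\qquad \kappa\triangleq\tfrac12\ln\frac qp .$$

A *feedback code* with blocklength $n$ and $M$ messages is a family of maps $x_t:[M]\times\{0,1\}^{t-1}\to\{0,1\}$, $t\in[n]$. The message $W$ is uniform on $[M]$. The channel input is $X_t=x_t(W,Y^{t-1})$ and the output is $Y_t=X_t\oplus N_t$, where the $N_t$ are i.i.d. Bernoulli($p$) and independent of $W$. We say that message $m$ is *assigned* the symbol $x_t(m,Y^{t-1})$ at time $t$. A sequence of codes has *rate at least $R$* if $M\ge e^{nR}$ for all large $n$.

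For $0\le t\le n$, define

$$d_t(m)\triangleq\sum_{u=1}^t \mathbf 1\{x_u(m,Y^{u-1})\ne Y_u\},\qquad G_t\triangleq d_t(W)-\min_{m\in[M]}d_t(m). \tag{2}$$

The likelihood of $m$ given $Y^t$ is $q^te^{-2\kappa d_t(m)}$. The ML estimates at time $t$ are therefore the minimizers of $d_t$, which we call the *leaders*. We call $G_t$ the *lag*.

Let $a_{n,t}$ be the minimum probability of error in estimating $W$ from $Y^t$, and let $a_n\triangleq a_{n,n}$. The bound of [4], applied to the hypothesis $W$ and the observation $Y^n$, is

$$b_n\triangleq\Pr\Big\{P_{W|Y^n}(W|Y^n)<\max_{m\ne W}P_{W|Y^n}(m|Y^n)\Big\}=\Pr\{G_n>0\}\le a_n. \tag{3}$$

**Definition 1.** A feedback code has *distinct codewords* if, for every $y^{n-1}$, the $M$ words $(x_t(m,y^{t-1}))_{t\in[n]}$, $m\in[M]$, are distinct.

For codes that do not use the feedback, these definitions reduce to those of [1].

We use the following classical facts [15, Ch. 5]. The sphere-packing exponent is $E_{\rm sp}(R)=D(\delta\|p)$, where $\delta\in[p,1/2]$ solves $h(\delta)=\ln 2-R$. It is strictly convex on $[0,C]$, with $E_{\rm sp}(0)=B$ and $E_{\rm sp}(C)=0$. Gallager's function is

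$$E_0(\rho)=\rho\ln2-(1+\rho)\ln\big(p^{\frac1{1+\rho}}+q^{\frac1{1+\rho}}\big)=B-(1+\rho)\ln\cosh\frac{\kappa}{1+\rho}. \tag{4}$$

The random-coding exponent $E_{\rm r}(R)=\max_{0\le\rho\le1}[E_0(\rho)-\rho R]$ is positive for $R<C$. It equals $E_{\rm sp}(R)$ for $R_{\rm cr}\le R<C$, where $R_{\rm cr}=E_0'(1)\in(0,C)$.

Let $a^*(t,r)$ be the infimum of the error probabilities of feedback codes of blocklength $t$ with at least $e^{tr}$ messages. The strong converse and the sphere-packing bound hold with feedback (see [8]; the Appendix recalls the short proof):

$$a^*(t,r)\to1\quad\text{for } r>C,\qquad\quad a^*(t,r)\ge e^{-tE_{\rm sp}(r)-o(t)}\quad\text{for }0<r<C. \tag{5}$$

Thus the feedback reliability function $E_{\rm f}(R)\triangleq\limsup_t-\frac1t\ln a^*(t,R)$ lies between $E_{\rm r}(R)$ and $E_{\rm sp}(R)$.

**Theorem 1.** *Let $0<R<C$.*

*i) Every sequence of feedback codes of rate at least $R$ with $\limsup_n a_n<1$ satisfies*
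$$\limsup_{n\to\infty}-\frac1n\ln b_n\le\Big(1-\frac RC\Big)B .$$

*ii) For every $E<(1-R/C)B$, there is a sequence of feedback codes of rate at least $R$ such that $a_n\to0$ exponentially and $b_n\le e^{-nE}$ for all large $n$.*

By strict convexity, $(1-R/C)B>E_{\rm sp}(R)$ on all of $(0,C)$. Favorable tie resolution therefore gives an exponent that no actual decoder attains with any feedback code. Near capacity, this exponent is linear in $C-R$, whereas $E_{\rm sp}(R)$ is quadratic.

The codes constructed for Theorem 1 do not satisfy Definition 1. The next theorem imposes that definition in place of reliability.

**Theorem 2.** *Let $\lambda^\star\triangleq\frac{1-2p}{2(1-p)}$ and $C^\star\triangleq h(\lambda^\star)$.*

*i) If $0<R<C^\star$, there is a sequence of feedback codes with distinct codewords and rate at least $R$ for which $b_n\to0$ exponentially.*

*ii) If $R>C^\star$, then $1-b_n\to0$ exponentially for every sequence of feedback codes with distinct codewords and rate at least $R$.*

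Since $h(\lambda)\ge2\lambda\ln2$ on $[0,1/2]$, we have
$$C\le(1-2p)\ln2<2\lambda^\star\ln 2\le C^\star<\ln2 .$$
For $p=1/4$, the capacity is $0.189$ bits and $C^\star$ is $0.918$ bits. At rates between $C$ and $C^\star$, the codes of Theorem 2 have $a_n\to1$ while $b_n$ vanishes exponentially. Without feedback, (1) rules this out.

**Theorem 3.** *Let $0<R<C$.*

*i) There exist $\eta>0$ and a sequence of feedback codes with distinct codewords and rate at least $R$ such that, for all large $n$,*
$$a_n\le e^{-n\eta}\qquad\text{and}\qquad b_n\le e^{-n(E_{\rm sp}(R)+\eta)}.$$
*If $R\ge R_{\rm cr}$ and $E<E_{\rm sp}(R)$ is given, then $\eta$ and the codes can be chosen so that also $a_n\le e^{-nE}$ for all large $n$.*

*ii) If a sequence of feedback codes of rate at least $R$ satisfies $-\frac1n\ln a_n\to E_{\rm f}(R)$, then $-\frac1n\ln b_n\to E_{\rm f}(R)$.*

For $R_{\rm cr}\le R<C$, the conclusion of [1] thus extends to feedback codes with optimal exponent, and it fails for some codes whose exponent is arbitrarily close to optimal.

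*Overview of the Proofs:* With feedback, the encoder can let the true message catch up with the leaders without ever overtaking them. This converts errors into ties, and each channel use spent on it gains a factor $e^{-B}$. Conversely, a reliable code must still be separating the true message from a rival after about $nR/C$ channel uses. The true message can then fall behind and stay behind, at a cost of only $e^{-B}$ per remaining use.

The main difficulty is to match this converse. We must communicate near capacity while keeping an exponential moment of the lag small. We do so with a code in which the lag can build up only if the noise imitates a typical channel output. The inequality $B>\kappa(\frac12-p)$ shows that such imitation is unlikely enough.

## III. The Proof of Theorem 1

The proof has three parts. Section III-A describes how to convert errors into ties, Section III-B proves the converse, and Section III-C constructs the matching code. Table I lists the main symbols.

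**Table I. Main symbols used in the proofs.**

| Symbol | Description | Defined in |
|---|---|---|
| $d_t(m)$ | Number of disagreements between message $m$ and the output up to time $t$ | (2) |
| $G_t$ | Lag of the true message behind the leaders | (2) |
| $a_{n,t}$ | Minimum error probability given the first $t$ outputs | Section II |
| $\gamma_k$ | Probability that the walk $S_i$ is positive at times $1,\dots,k$ | (6) |
| $\phi(s)$ | Moment generating function of one step of this walk | (6) |
| $T$ | Time after which the code merges | Definition 2 |

Let $S_0=0,S_1,S_2,\dots$ be the random walk with steps $+1$ and $-1$ of probabilities $p$ and $q$, respectively. Put

$$\gamma_k\triangleq\Pr\{S_1>0,\dots,S_k>0\},\qquad \phi(s)\triangleq pe^s+qe^{-s}=e^{-B}\cosh(\kappa-s). \tag{6}$$

For $k\ge1$ we have

$$\frac{p\,e^{-kB}}{(k+1)^2}\le\gamma_k\le e^{-kB}. \tag{7}$$

The upper bound follows from $\gamma_k\le \mathbb E\,e^{\kappa S_k}$. For the lower bound, let $j=\lfloor k/2\rfloor$ and consider an up-step followed by a Dyck path of length $2j$. This gives
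$$\gamma_k\ge\gamma_{2j+1}\ge \frac{p}{j+1}\binom{2j}{j}(pq)^j\ge\frac{p\,e^{-2jB}}{(j+1)(2j+1)} .$$

### A. A Rule That Converts Errors into Ties

**Definition 2.** Let $T\le n$ be a stopping time of the output sequence. A code *merges after $T$* if, at each time $t>T$, it assigns $1$ to the leaders at time $t-1$ and $0$ to all other messages.

**Example 1.** Let $M=2$. Assign different symbols to the two messages at time $1$, and merge after $T=1$. With probability $p$, the wrong message leads at time $1$. The lag then moves like the walk $S_i$ until it reaches zero, and from then on the two messages are assigned equal symbols. The first leader is never overtaken. Hence this code has distinct codewords, $a_n=p$ and $b_n=\gamma_n$. $\square$

The same mechanism works for any number of messages.

**Proposition 1.** *Suppose that a code merges after $T$.*

*i) Every leader at time $T$ is a leader at time $n$. In particular, $a_n=a_{n,T}$ if $T$ is constant.*

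*ii) For every $s\ge0$,*
$$\Pr\{G_n>0\mid W,Y^T\}\le \phi(s)^{n-T}e^{sG_T}\mathbf 1\{G_T>0\}. \tag{8}$$

*Proof:* Let $t>T$. If $Y_t=1$, the distances of the leaders are unchanged and all other distances grow by one. If $Y_t=0$, the distances of the leaders grow by one and all others are unchanged. The others were at least one behind, so in both cases every leader remains a leader. This proves i), and it shows that $G_{t-1}=0$ implies $G_t=0$.

If $G_{t-1}>0$, then $X_t=0$ and $Y_t=N_t$, so $G_t=G_{t-1}+2N_t-1$. Therefore, on $\{T<t\}$,
$$\mathbb E\big[e^{sG_t}\mathbf 1\{G_t>0\}\,\big|\,W,Y^{t-1}\big]\le\phi(s)\,e^{sG_{t-1}}\mathbf 1\{G_{t-1}>0\}.$$
Iterating this inequality and using $e^{sG_n}\ge1$ gives (8). ∎

### B. A Lower Bound on $b_n$ for Every Feedback Code

The next proposition says that a code cannot reduce its error probability late in the block without risking errors that are not ties.

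**Proposition 2.** *Every feedback code satisfies*
$$b_n\ge\gamma_{n-t}\,(a_{n,t}-a_n)\qquad\text{for }0\le t<n. \tag{9}$$
*If it has distinct codewords and $M\ge2$, then also $b_n\ge\gamma_n$.*

*Proof:* Let $V$ be a message determined by $(W,Y^t)$ such that $d_t(V)\le d_t(W)$. Let $\mathcal D$ be the event that $V$ and $W$ are assigned different symbols at some time in $\{t+1,\dots,n\}$. We first show that

$$b_n\ge\gamma_{n-t}\Pr(\mathcal D). \tag{10}$$

For $u\ge t$, put $\Delta_u\triangleq d_u(W)-d_u(V)$. Whether $V$ and $W$ are assigned the same symbol at time $u>t$ is determined by $(W,Y^{u-1})$. If they are, then $\Delta_u=\Delta_{u-1}$. Otherwise $\Delta_u=\Delta_{u-1}+2N_u-1$.

Let $g_k(v)\triangleq\Pr\{v+S_i>0\text{ for }0\le i\le k\}$. This function is nondecreasing in $v$, and for $k\ge1$ it satisfies
$$g_k(v)\le g_{k-1}(v),\qquad g_k(v)\le p\,g_{k-1}(v+1)+q\,g_{k-1}(v-1).$$
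Backward induction on $u$, using one of these inequalities in each of the two cases, gives
$$\Pr\{\Delta_n>0\mid W,Y^u\}\ge g_{n-u}(\Delta_u).$$

Now condition on the event that $u$ is the first time after $t$ at which the two symbols differ. This event is determined by $(W,Y^{u-1})$, and on it $\Delta_{u-1}=\Delta_t\ge0$. With probability $p$ we have $N_u=1$, and then $\Delta_u\ge1$. The conditional probability of $\Delta_n>0$ is thus at least
$$p\,g_{n-u}(1)\ge p\,g_{n-t-1}(1)=\gamma_{n-t}.$$
Since $\Delta_n>0$ implies $G_n>0$, summing over $u$ proves (10).

To obtain (9), let $V$ be the leader at time $t$ with the smallest index. Let $\hat W$ equal $V$ if $V$ is a leader at time $n$, and any leader at time $n$ otherwise. Then $\Pr\{V\ne W\}=a_{n,t}$ and $\Pr\{\hat W\ne W\}=a_n$. The event $\{V\ne W,\ \hat W=W\}$ therefore has probability at least $a_{n,t}-a_n$. On this event, $W$ is a leader at time $n$ and $V$ is not. Hence $\Delta_n<0\le\Delta_t$, and $\mathcal D$ occurs.

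For the last claim, take $t=0$ and let $V$ be the message that follows $W$ in cyclic order. Distinct codewords give $\Pr(\mathcal D)=1$. ∎

Example 1 and Proposition 2 already identify what replaces the linear factor in (1). Over feedback codes with $M\ge2$ distinct codewords, the largest value of $a_n/b_n$ lies between $p/\gamma_n$ and $1/\gamma_n$. By (7), it equals $e^{nB+O(\ln n)}$.

*Proof of Theorem 1 i):* Fix $0<\tau<R/C$ and let $t=\lfloor\tau n\rfloor$. Then $M\ge e^{tR/\tau}$ with $R/\tau>C$, so $a_{n,t}\to1$ by (5). Thus $a_{n,t}-a_n$ is bounded away from zero for large $n$. By (7) and (9),
$$\limsup_n-\frac1n\ln b_n\le(1-\tau)B .$$
Let $\tau\uparrow R/C$. ∎

### C. A Reliable Code with a Small Lag

We use (8) with $s=\kappa$, for which $\phi(\kappa)=e^{-B}$. We therefore need a communication phase of rate close to $C$ after which $\mathbb E\,e^{\kappa G_T}$ has an arbitrarily small exponent.

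With $z=1-2p$, we have $B=-\frac12\ln(1-z^2)$ and $\kappa=\operatorname{artanh}z$. Expanding both in powers of $z$ gives
$$B-\kappa\Big(\frac12-p\Big)=\sum_{i\ge2}\Big(\frac1{2i}-\frac1{4i-2}\Big)z^{2i}>0 .$$
We can therefore fix $0<\epsilon<p$ such that

$$p+\epsilon\le\tfrac12-\epsilon\qquad\text{and}\qquad \kappa\big(\tfrac12-p+2\epsilon\big)\le B. \tag{11}$$

Fix $r\in(R,C)$ and a positive integer $K$. Put $\tau\triangleq R/r<1$ and $\ell\triangleq2\lceil\tau n/(2K)\rceil$, so that $\tau n\le K\ell\le n$ for large $n$.

We need an inner code $\mathcal U=\{c_1,\dots,c_L\}\subset\{0,1\}^\ell$ with $L=\lceil e^{\ell r}\rceil$ words, all of weight $\ell/2$. We require that nearest-neighbor decoding, with ties resolved by the smallest index, have error probability $e^{-\Omega(\ell)}$ for every word. Such a code exists for large $\ell$: apply the constant-composition coding theorem [16, Ch. 10] at a rate between $r$ and $C$, and discard the words with the largest error probabilities. Write $d(y,\mathcal U)\triangleq\min_i d(y,c_i)$.

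**Definition 3.** An output block $y\in\{0,1\}^\ell$ is *regular* if
$$w(y)\ge(\tfrac12-\epsilon)\ell\qquad\text{and}\qquad(p-\epsilon)\ell\le d(y,\mathcal U)\le(p+\epsilon)\ell .$$
The messages are the tuples $m=(m_1,\dots,m_K)\in[L]^K$. Transmission proceeds in blocks of length $\ell$, and $\hat m_j$ denotes the nearest-neighbor decision on output block $j$.

1. In block $j$, message $m$ is assigned $c_{m_j}$ if $m_i=\hat m_i$ for all $i<j$. Otherwise it is assigned the all-zero word.
2. This continues through block $J$, where $J$ is the index of the first output block that is not regular, or $J=K$ if the first $K$ blocks are all regular.
3. The code merges after $T=J\ell$.

The code has $L^K\ge e^{nR}$ messages.

**Proposition 3.** *For the code of Definition 3,*

*i) $a_n\le Ke^{-\Omega(\ell)}$;*

*ii) $\mathbb E\,e^{\kappa G_T}\le K^2e^{2\kappa\ell}$.*

*Proof:* Write $W=(W_1,\dots,W_K)$, and let $\nu_j$ be the weight of the noise in block $j\in[K]$. The $\nu_j$ are independent Binomial($\ell,p$) variables.

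i) Suppose that the blocks before $j$ were regular and correctly decoded. Then $c_{W_j}$ is sent, and the output block has expected weight $\ell/2$. By the choice of $\mathcal U$ and Hoeffding's inequality, with probability $1-e^{-\Omega(\ell)}$ we have $\hat m_j=W_j$, $|\nu_j-p\ell|\le\epsilon\ell$, and output weight at least $(\frac12-\epsilon)\ell$. In that case the distance from the output block to $\mathcal U$ is $\nu_j$, so block $j$ is regular too. The decoder that outputs $(\hat m_1,\dots,\hat m_K)$ therefore errs with probability at most $Ke^{-\Omega(\ell)}$, for every message.

ii) During block $j\le J$, the distance of the true message grows by $\nu_j$. The minimum distance over all messages grows by at least the distance from the output block $y$ to $\mathcal U\cup\{0^\ell\}$. If $y$ is regular, the latter distance equals $d(y,\mathcal U)$, by (11). Hence, in a regular block,

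$$G_{j\ell}-G_{(j-1)\ell}\le\nu_j-d(y,\mathcal U). \tag{12}$$

Let $I$ be the first $j\le J$ with $\hat m_j\ne W_j$, and set $I=J$ if there is none. There are three kinds of blocks.

- If $j<I$, the block is regular and correctly decoded. Then $\nu_j=d(y,\mathcal U)$, and the lag does not increase.
- If $I<j<J$, the block is regular and the all-zero word was sent. Then $\nu_j=w(y)\ge(\frac12-\epsilon)\ell$. By (12), the lag increases by at most $\nu_j-(p-\epsilon)\ell$.
- If $j\in\{I,J\}$, the lag increases by at most $\ell$.

Define the independent random variables
$$\xi_j\triangleq e^{\kappa(\nu_j-(p-\epsilon)\ell)}\,\mathbf 1\{\nu_j\ge(\tfrac12-\epsilon)\ell\},\qquad j\in[K].$$
Since $G_0=0$, summing over the possible values $(i,k)$ of $(I,J)$ gives

$$e^{\kappa G_T}\le e^{2\kappa\ell}\sum_{1\le i\le k\le K}\ \prod_{i<j<k}\xi_j . \tag{13}$$

The indicator in $\xi_j$ is at most $e^{\kappa(\nu_j-(1/2-\epsilon)\ell)}$. Also, $\mathbb E\,e^{2\kappa\nu_j}=(2q)^\ell=e^{(\kappa-B)\ell}$. Therefore, by (11),
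$$\mathbb E\,\xi_j\le e^{(\kappa-B)\ell-\kappa(\frac12+p-2\epsilon)\ell}=e^{[\kappa(\frac12-p+2\epsilon)-B]\ell}\le1 .$$
Taking expectations in (13) proves ii). ∎

*Proof of Theorem 1 ii):* Since $K$ is fixed, Proposition 3 i) shows that $a_n\to0$ exponentially. By (8) with $s=\kappa$, the bound $T\le K\ell$ and Proposition 3 ii),
$$b_n\le K^2e^{2\kappa\ell}\,e^{-(n-K\ell)B}.$$
Hence
$$\liminf_n-\frac1n\ln b_n\ge\Big(1-\frac Rr\Big)B-\frac{2\kappa}{K}.$$
The right side exceeds $E$ when $r$ is close enough to $C$ and $K$ is large enough. ∎

## IV. The Proof of Theorem 2

The constant $\lambda^\star$ enters through two equivalent identities:

$$p+(1-2p)\lambda^\star=q-\lambda^\star,\qquad\quad q(1-2\lambda^\star)=p. \tag{14}$$

### A. A Construction for Rates Below $C^\star$

We send words of low weight, so that the output also has low weight. A message that agrees with the output more often than the true message typically does is assigned a word of high weight. This stops it from gaining further.

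Fix $\tau\in(R/C^\star,1)$. Choose $0<\epsilon<p$ and an integer $K$ such that

$$\kappa(2\epsilon+1/K)<(1-\tau)B. \tag{15}$$

Let $\ell\triangleq\lfloor\tau n/K\rfloor$.

**Definition 4.** A message is a tuple $m=(m_1,\dots,m_K)$ of words in $\{0,1\}^\ell$, each of weight at most $\lambda^\star\ell$. In block $j\in[K]$, message $m$ is assigned $m_j$ if
$$d_{(j-1)\ell}(m)\ge(p-\epsilon)(j-1)\ell,$$
and the bitwise complement of $m_j$ otherwise. The code merges after $T=K\ell$.

The number of messages is $e^{\tau nC^\star+o(n)}$, which is at least $e^{nR}$ for large $n$.

**Proposition 4.** *The code of Definition 4 has distinct codewords, and*
$$\Pr\{G_T>(2\epsilon+1/K)n\}\le3Ke^{-2\epsilon^2\ell}.$$

*Proof:* Fix an output sequence and two messages that first differ in component $j$. By induction, they are assigned the same words before block $j$, so they have the same distance at time $(j-1)\ell$. In block $j$, either both are complemented or neither is. Their words in that block therefore differ.

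Let $N^{(j)}$ be the noise in block $j$, and let $\mathcal E$ be the event that, for all $j\in[K]$,
$$|w(N^{(j)})-p\ell|\le\epsilon\ell\qquad\text{and}\qquad w(W_j\oplus N^{(j)})\le(q-\lambda^\star+\epsilon)\ell .$$
By (14), the mean of $w(W_j\oplus N^{(j)})$ given $W$ is at most $(q-\lambda^\star)\ell$. Hoeffding's inequality gives $\Pr(\mathcal E^{\rm c})\le3Ke^{-2\epsilon^2\ell}$.

On $\mathcal E$, the true message is never complemented, so output block $j$ is $W_j\oplus N^{(j)}$. A complemented word has weight at least $(1-\lambda^\star)\ell$. Its distance from the output block is therefore at least
$$(1-\lambda^\star)\ell-(q-\lambda^\star+\epsilon)\ell=(p-\epsilon)\ell .$$

We claim that on $\mathcal E$, every message $m$ satisfies $d_{j\ell}(m)\ge(p-\epsilon)(j-1)\ell$ for $0\le j\le K$. This is clear for $j=0$. If $m$ is not complemented in block $j$, the inequality follows from Definition 4. If it is complemented, its distance grows by at least $(p-\epsilon)\ell$, and the inequality follows by induction. Consequently, on $\mathcal E$,
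$$G_T\le(p+\epsilon)K\ell-(p-\epsilon)(K-1)\ell\le(2\epsilon+1/K)n .\qquad∎$$

*Proof of Theorem 2 i):* Proposition 4 and (8) with $s=\kappa$ give
$$b_n\le3Ke^{-2\epsilon^2\ell}+e^{\kappa(2\epsilon+1/K)n-(1-\tau)Bn}.$$
By (15), both terms vanish exponentially. ∎

### B. A Closer Rival at Rates Above $C^\star$

Fix a feedback code with distinct codewords. We construct, one symbol at a time, a random message whose codeword follows the output closely. The construction does not affect the transmission.

Along with $X^n$ and $Y^n$, we generate bits $\tilde X_1,\dots,\tilde X_n$. Define
$$\mathcal A_t\triangleq\{m:x_u(m,Y^{u-1})=X_u\text{ for all }u\le t\},\qquad \tilde{\mathcal A}_t\triangleq\{m:x_u(m,Y^{u-1})=\tilde X_u\text{ for all }u\le t\}.$$
Let $\alpha_t$ and $\tilde\alpha_t$ be the fractions of $\mathcal A_{t-1}$ and $\tilde{\mathcal A}_{t-1}$, respectively, that are assigned $1$ at time $t$. Put $\beta_t\triangleq p+(1-2p)\alpha_t$. Using fresh randomness, obtain $\tilde X_t$ from $Y_t$ as follows.

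- If $\tilde\alpha_t\ge\beta_t$, keep a $1$, and change a $0$ to $1$ with probability $(\tilde\alpha_t-\beta_t)/(1-\beta_t)$.
- If $\tilde\alpha_t<\beta_t$, keep a $0$, and change a $1$ to $0$ with probability $(\beta_t-\tilde\alpha_t)/\beta_t$.

Let $\mathcal H_t$ be the $\sigma$-field generated by $(X^t,Y^t,\tilde X^t)$. Given $(X^{t-1},Y^{t-1})$, the message $W$ is uniform on $\mathcal A_{t-1}$. This remains true given $\mathcal H_{t-1}$, because $\tilde X^{t-1}$ is produced from $(X^{t-1},Y^{t-1})$ and independent randomness. Hence, given $\mathcal H_{t-1}$, the bits $X_t$, $Y_t$ and $\tilde X_t$ equal $1$ with probabilities $\alpha_t$, $\beta_t$ and $\tilde\alpha_t$, respectively. Moreover,

$$\Pr\{\tilde X_t\ne Y_t\mid\mathcal H_{t-1}\}=|\tilde\alpha_t-\beta_t|\le\big|\tilde\alpha_t-\tfrac12\big|+(1-2p)\big|\alpha_t-\tfrac12\big|. \tag{16}$$

In particular, $\tilde{\mathcal A}_t$ is almost surely nonempty, so the construction is well defined. Since the codewords are distinct, $\mathcal A_n=\{W\}$ and $\tilde{\mathcal A}_n=\{\tilde W\}$ for some message $\tilde W$. To end in singletons, both sets must be split fairly evenly on average.

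**Proposition 5.** *For $0<\lambda<1/2$ and $\epsilon>0$,*
$$\Pr\Big\{\sum_{t=1}^n\big|\alpha_t-\tfrac12\big|>\big(\tfrac12-\lambda+\epsilon\big)n\Big\}\le\frac{e^{nh(\lambda)}}M+e^{-2\epsilon^2n}.$$
*The same bound holds with $\tilde\alpha_t$ in place of $\alpha_t$.*

*Proof:* Let $Z_t=X_t$ if $\alpha_t<1/2$, and $Z_t=1-X_t$ otherwise. Then
$$\pi_t\triangleq\Pr\{Z_t=1\mid\mathcal H_{t-1}\}=\tfrac12-\big|\alpha_t-\tfrac12\big| .$$
The conditional probability of the realized value of $Z_t$ is $|\mathcal A_t|/|\mathcal A_{t-1}|$. It follows that
$$\Lambda_t\triangleq\frac M{|\mathcal A_t|}\prod_{u=1}^t\lambda^{Z_u}(1-\lambda)^{1-Z_u}$$
satisfies $\mathbb E[\Lambda_t\mid\mathcal H_{t-1}]\le\Lambda_{t-1}$, with $\Lambda_0=1$.

If $\sum_tZ_t\le\lambda n$, then $\Lambda_n\ge Me^{-nh(\lambda)}$, because $|\mathcal A_n|=1$ and $\lambda<1/2$. By Markov's inequality, this has probability at most $e^{nh(\lambda)}/M$. By the Azuma–Hoeffding inequality, the event $\sum_t(Z_t-\pi_t)>\epsilon n$ has probability at most $e^{-2\epsilon^2n}$. Outside these two events, $\sum_t\pi_t\ge(\lambda-\epsilon)n$, which proves the first claim.

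The second claim follows in the same way, with $\tilde X_t$ and $\tilde{\mathcal A}_t$ in place of $X_t$ and $\mathcal A_t$. ∎

*Proof of Theorem 2 ii):* Choose $\lambda\in(\lambda^\star,1/2)$ with $h(\lambda)<R$. By (14), $q(1-2\lambda)<p$, so we can choose $\epsilon>0$ with $q(1-2\lambda)+4\epsilon<p$.

We have $d_n(\tilde W)=\sum_t\mathbf 1\{\tilde X_t\ne Y_t\}$. By the Azuma–Hoeffding inequality, this sum is at most $\sum_t|\tilde\alpha_t-\beta_t|+\epsilon n$, except with probability $e^{-2\epsilon^2n}$. Also, $d_n(W)\ge(p-\epsilon)n$ except with probability $e^{-2\epsilon^2n}$. Outside these two events and the two events of Proposition 5, inequality (16) gives
$$d_n(\tilde W)\le2q\big(\tfrac12-\lambda+\epsilon\big)n+\epsilon n\le\big(q(1-2\lambda)+3\epsilon\big)n<d_n(W).$$
In that case $G_n>0$. Hence
$$1-b_n\le2e^{-n(R-h(\lambda))}+4e^{-2\epsilon^2n}.\qquad∎$$

## V. The Proof of Theorem 3

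### A. Reliable Codes with Distinct Codewords

We follow an ordinary block code by a merging phase. For $0<\rho\le1$, put $s_\rho\triangleq2\kappa\rho/(1+\rho)$. By (4) and (6),

$$E_1(\rho)\triangleq-\ln\phi(s_\rho)=B-\ln\cosh\frac{\kappa(1-\rho)}{1+\rho}>E_0(\rho). \tag{17}$$

**Proposition 6.** *Let $R/C<\tau<1$ and $0<\rho\le1$. There is a sequence of feedback codes with distinct codewords and rate at least $R$ such that*
$$a_n\le e^{-n\tau E_{\rm r}(R/\tau)+O(1)},\qquad b_n\le e^{-n[\tau E_0(\rho)+(1-\tau)E_1(\rho)-\rho R]+O(1)}. \tag{18}$$

*Proof:* Let $t=\lfloor\tau n\rfloor$ and $M=\lceil e^{nR}\rceil$, so that $M\le2^t$ for large $n$. For a block code of length $t$ and $0<\sigma\le1$, consider Gallager's quantity [15, Ch. 5]
$$\Gamma_\sigma\triangleq\mathbb E\Big[\Big(\sum_{m\ne W}e^{2\kappa(d_t(W)-d_t(m))/(1+\sigma)}\Big)^\sigma\Big].$$
Keeping only the largest term of the sum shows that

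$$a_{n,t}\le\Gamma_\sigma\qquad\text{and}\qquad\mathbb E\big[e^{s_\sigma G_t}\mathbf 1\{G_t>0\}\big]\le\Gamma_\sigma. \tag{19}$$

Draw the $M$ codewords uniformly from $\{0,1\}^t$ without replacement. Given one codeword, any other takes each value with probability at most $2\cdot2^{-t}$. By Jensen's inequality, the average of $\Gamma_\sigma$ over the codes is at most
$$(2M)^\sigma\sum_{y^t}\Big(\sum_{x^t}2^{-t}P_{Y^t|X^t}(y^t|x^t)^{\frac1{1+\sigma}}\Big)^{1+\sigma}=(2M)^\sigma e^{-tE_0(\sigma)}.$$

Let $\rho'\in(0,1]$ attain $E_{\rm r}(R/\tau)>0$. By Markov's inequality, some code satisfies $\Gamma_\sigma\le3(2M)^\sigma e^{-tE_0(\sigma)}$ for both $\sigma=\rho$ and $\sigma=\rho'$. Use this code, and merge after $T=t$. The codewords are distinct because their first $t$ symbols already are.

The bound on $a_n$ follows from Proposition 1 i) and (19) with $\sigma=\rho'$. The bound on $b_n$ follows from (8) with $s=s_\rho$ and (19) with $\sigma=\rho$. ∎

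*Proof of Theorem 3 i):* The exponent of $a_n$ in (18) is always positive.

Suppose first that $R\ge R_{\rm cr}$. Choose $\rho\in(0,1]$ with $E_0(\rho)-\rho R=E_{\rm sp}(R)$. The exponent of $b_n$ in (18) is then
$$E_{\rm sp}(R)+(1-\tau)\big(E_1(\rho)-E_0(\rho)\big).$$
By (17), this exceeds $E_{\rm sp}(R)$ for every $\tau\in(R/C,1)$. As $\tau\uparrow1$, the exponent of $a_n$ in (18) tends to $E_{\rm r}(R)=E_{\rm sp}(R)$.

Suppose next that $R<R_{\rm cr}$, and take $\rho=1$, so that $E_1(\rho)=B$. As $\tau\downarrow R/C$, the exponent of $b_n$ in (18) tends to
$$F(R)\triangleq E_0(1)-R+\Big(1-\frac RC\Big)\big(B-E_0(1)\big).$$
The function $F$ is affine. It satisfies $F(0)=B=E_{\rm sp}(0)$ and $F(R_{\rm cr})>E_0(1)-R_{\rm cr}=E_{\rm sp}(R_{\rm cr})$. Since $E_{\rm sp}$ is convex, $F(R)>E_{\rm sp}(R)$ for $0<R<R_{\rm cr}$. Any $\tau>R/C$ close enough to $R/C$ therefore works. ∎

### B. Codes with Optimal Error Exponent

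*Proof of Theorem 3 ii):* Fix $0<\tau<1$ and let $t=\lfloor\tau n\rfloor$. The first $t$ channel uses form a feedback code with at least $e^{tR}$ messages. By the definition of $E_{\rm f}$,
$$a_{n,t}\ge a^*(t,R)\ge e^{-n\tau E_{\rm f}(R)-o(n)} .$$
Since $E_{\rm f}(R)>0$ and $\tau<1$, we have $a_n=o(a_{n,t})$. Then (7) and (9) give
$$\limsup_n-\frac1n\ln b_n\le\tau E_{\rm f}(R)+(1-\tau)B .$$
Letting $\tau\uparrow1$ and using $b_n\le a_n$ completes the proof. ∎

## VI. Conclusion

The absence of feedback is essential to the theorem of [1]. With feedback, the best exponent of the generalized Poor–Verdú bound over reliable codes is $(1-R/C)B$, which exceeds the feedback reliability function at every rate $0<R<C$. Over codes with distinct codewords, the threshold rate for the bound to vanish is $C^\star>C$. The bound remains exponentially tight for codes that attain the feedback reliability function.

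We have not determined the best exponent of $b_n$ when reliability and distinct codewords are required together. Theorems 1 and 3 place it in the interval $\big(E_{\rm sp}(R),\,(1-R/C)B\big]$. It also remains open whether the converse that follows from (9) is tight when a positive exponent for $a_n$, below the optimal one, is prescribed.

## Appendix: The Proof of (5)

We recall the classical argument. Consider a feedback code of blocklength $t$ with $M\ge e^{tr}$ messages, and a deterministic ML decoder. Each output sequence is decoded to one message. The probability that the decoder is correct and $d_t(W)=k$ is therefore at most $2^tp^kq^{t-k}/M$. Since $d_t(W)$ is Binomial($t,p$), the error probability is at least
$$\sum_{k=0}^t\max\Big\{0,\ \binom tk-e^{t(\ln2-r)}\Big\}\,p^kq^{t-k}.$$

If $r>C$, then $\ln2-r<h(p)$. The subtracted term is then exponentially smaller than $\binom tk$ whenever $k/t$ is close enough to $p$, so the sum tends to $1$.

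If $0<r<C$, let $\delta\in(p,1/2)$ solve $h(\delta)=\ln2-r$. For any $\delta'\in(\delta,1/2)$, the term with $k=\lceil\delta't\rceil$ equals $e^{-tD(\delta'\|p)+o(t)}$. Letting $\delta'\downarrow\delta$ gives the second claim. ∎
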